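# The Price of Remembering One Letter: Learning from Minimal Counter-examples over Ordered Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mens and Maler showed that automata with threshold guards can be learned from minimal counter-examples with a number of queries independent of the alphabet size. We determine what remains of this property when a guard may also compare each coordinate of a letter with the same coordinate of the previous letter. Consider automata of size $s$, a threshold counting as one symbol, over $\{0,\dots,N-1\}^d$, where $d\ge3$, $s\ge Cd^2$ for an absolute constant $C$, and $s\le N\le\infty$. With hypotheses and running time unrestricted, the optimal number of membership and equivalence queries is
$$\Theta\big(s\cdot\min\{\log N,\ 2^d\log s\}\big).$$
Thus a bound independent of $N$ still exists, but it is exponential in $d$. For automata with $r\ge6$ registers over $(\mathbb N,<)$ and size $s\ge Cr^2$, the optimum lies between $2^{\Omega(r)}s\log s$ and $r^{O(r)}s\log s$.

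## Introduction

Our main result is a lower bound, with a matching algorithm, on how far alphabet-independent learning can be extended. Mens and Maler [MM15] adapt Angluin's $L^*$ [Ang87] to automata whose transitions are labeled by intervals. Given minimal counter-examples, they learn $n$ states with $m$ intervals each in $O(mn^2)$ queries, and they sketch an extension to vectors of numbers. The magnitude of the thresholds is irrelevant, because a minimal counter-example delivers a threshold whole, as one of its letters.

Their model deliberately forgets each letter once it has been read, in contrast to register automata [KF94]. It therefore cannot say that a signal keeps rising. We add this ability and nothing else: a guard may see the previous letter and ask whether a coordinate went up, went down or stayed the same.

One might expect a small cost, since thresholds still occur in minimal counter-examples. However, a small automaton can now force its shortest words to run through a doubly exponential range of numbers, and the learner cannot tell which of them are the thresholds. For $d\ge3$ and size $s\ge Cd^2$ over $\mathbb N^d$, we construct automata with $\Theta(s)$ thresholds of $\Theta(2^d\log s)$ bits each, on which every learner spends a constant fraction of a query per bit. This holds for randomized learners with arbitrary hypotheses and unlimited time. In particular, no bound polynomial in $s$ is possible. We also prove that larger thresholds cannot make the problem harder, so that $\Theta(2^ds\log s)$ is the exact order. Our algorithm is economical in queries only.

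Learning from least counter-examples over small alphabets was studied in [IJ91, BBS00]. The latter obtains the order $|\Sigma|n\log n$ when time is unrestricted. Later work on symbolic automata [DD17, AD18, FFZ23] treats general predicates on a single letter and relates the learning of automata to that of their predicates. Register automata with order tests are learned in [CHJS16] over a given theory, and recent bounds for one-clock timed automata [DGS26] depend on the magnitude of the constants. Our model is a special case of constraint automata over ordered domains [DD07, ST11]. We know of no earlier bounds on learning such automata from minimal counter-examples with unknown thresholds.

Several techniques are borrowed. Our long words grow by repeated squaring, as in Lipton's construction for Petri nets [Lip76], although here no counter can be incremented exactly. Our length bounds follow Rackoff's style of induction [Rac78], and the sharper one uses the idea of sorting counters from [KMS+23]. The learner is a weighted majority [LW94] of candidates that split when refuted, as in [AL99].

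Sections 1 and 2 define the teachers and the automata. Sections 3 and 4 construct the hard languages. Section 5 gives the learning algorithm, and Section 6 extends it to registers. Section 7 derives the query bounds.

## 1. Learning from Minimal Counter-examples

Let $X=\{0,\dots,N-1\}$ with $N\ge2$, or $X=\mathbb N$ when $N=\infty$, and let $\Sigma=X^d$. Logarithms are binary. For words of equal length, $w\le w'$ means that every number in $w$ is at most the corresponding number in $w'$.

A word *separates* two languages if it belongs to exactly one of them. A separating word $w$ is *minimal* if it is shortest and no other separating word is $\le w$. It is *least* if it comes first when words are ordered by length and then lexicographically. The least separating word is minimal.

The learner may ask whether a word belongs to the target $L$, or whether a hypothesis $H\subseteq\Sigma^*$ equals $L$. When $H\ne L$, a *minimal teacher* returns some minimal separating word, and the *least teacher* returns the least one. These formalize the teachers used in [MM15] for partial and total orders. We prove lower bounds for the least teacher and upper bounds for every minimal teacher, so the theorems hold for both.

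The following lemma adapts the VC-dimension argument of [MT92, AL99] to the least teacher.

**Lemma 1.1 (Shattering).** Let $W$ consist of $M$ words of length $\ell$. Suppose that for every $V\subseteq W$ there is a target $L_V$ whose words of length at most $\ell$ are exactly those of $V$. A learner that identifies each $L_V$ with probability at least $1/2$, using at most $q$ queries to the least teacher, has $q\ge M\log(4/3)-1$.

*Proof.* List $W$ in increasing order, and consider a collection of sets $V$ that agree on all but the last $m$ words. We show by induction on $q$ that a deterministic learner succeeds on at most $2^q(3/2)^m$ of them. If it stops, it succeeds on at most one. A membership query splits the collection in two, and induction applies to each part.

For an equivalence query $H$, at most one set agrees with $H$ on the last $m$ words. Group the others by the first of these words on which they disagree with $H$. The languages in a group coincide on all words up to and including that one, and $H$ is wrong there. They therefore receive the same counter-example. The number of successes is at most
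$$1+2^{q-1}\sum_{m'<m}(3/2)^{m'}\le2^q(3/2)^m.$$
Some fixing of the learner's random choices succeeds on half of all $2^M$ sets. Hence $2^q(3/2)^M\ge2^{M-1}$. ∎

## 2. Symbolic Automata with Trends

We write $\mathbf x$ for the previous letter and $\mathbf y$ for the current one. A word is written $\mathbf y^0\cdots\mathbf y^\tau$, and its first letter has predecessor $\mathbf y^{-1}=\mathbf0$.

**Definition 2.1 (Trend Automaton).** A *guard* is a Boolean formula over the atoms
$$x_i<c,\qquad y_i<c,\qquad x_i<y_i,\qquad x_i=y_i,$$
where the *threshold* $c$ is a positive element of $X$ or $\infty$. A *trend automaton* has finitely many states, an initial state and a set of accepting states. Each state has a list of guarded transitions, the last guarded by *true*. On each letter the automaton takes the first transition whose guard holds. Its *size* is the number of states plus the number of occurrences of atoms, connectives and truth values in its guards.

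Thus an atom has size one whatever its threshold. The automata of [MM15] over integer alphabets use only the atoms $y_i<c$. An interval automaton with $n$ states and $m$ intervals per state has size $O(mn)$. The learner is given $X$, $d$ and a bound $s\ge d$ on the size of the target.

## 3. Forcing Long Words

A guard can require a coordinate to rise, but cannot say by how much. A rising coordinate confined to $K+1$ values must, however, start afresh within $K+1$ steps. We run such a coordinate against a clock whose ticks are at least $K$ steps apart. As on a vernier scale, their coincidences will be at least $K(K+1)$ steps apart.

Fix integers $h,b,k\ge1$, and let
$$K_1=2^b,\qquad K_{i+1}=K_i(K_i+1).$$
Assume $d\ge h+2$ and $N\ge\max\{k,\,2bK_1,\,8(K_h+1)\}$. A letter is *well formed* if it has the following coordinates, any others being zero:

- a *selector* $j$, with $0\le j<k$;
- a *base* coordinate $2K_1u+p$, with $0\le u<b$ and $0\le p<2K_1$, from which we define the bit $\beta_1=\lfloor p/K_1\rfloor$;
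- for $1\le i\le h$, a coordinate of *level* $i$, equal to
$$(4\sigma_i+2\beta_{i+1}+\alpha_i)(K_i+1)+z_i,$$
where $\sigma_i,\beta_{i+1},\alpha_i$ are bits and $0\le z_i\le K_i$.

So the three bits of level $i$ say in which of eight intervals its coordinate lies. A bit *flips* at time $t$ if it differs between the letters at times $t-1$ and $t$.

**Definition 3.1 (Legal Word).** A word of well-formed letters is *legal* if $p$, $\sigma_h$ and all $\alpha_i,\beta_i,z_i$ vanish in its first letter, and each later step obeys these rules for $1\le i\le h$:

1. The values $j,u,\sigma_i$ are unchanged, and $p$ increases by one modulo $2K_1$.
2. If $\alpha_i$ does not flip, the coordinate of level $i$ strictly rises.
3. The bit $\beta_{i+1}$ flips if and only if both $\alpha_i$ and $\beta_i$ flip.
4. If $\alpha_i$ flips, then in the new letter $z_i=0$ and $\alpha_i+\beta_i+\beta_{i+1}$ is even.

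Legality of a step is expressed by a guard of size $O(d+b2^b)$. Indeed, for the base coordinate we list all $2bK_1$ permitted pairs of values, and $\beta_1$ takes $O(b)$ atoms. Every other bit, and each condition $z_i=0$, takes a constant number of atoms.

For every choice of $j$, $u$ and $\sigma=(\sigma_1,\dots,\sigma_{h-1})$, define the *exact word* $w(j,u,\sigma)$ on the times $0\le t\le K_{h+1}$ by
$$p=t\bmod2K_1,\qquad z_i=t\bmod(K_i+1),$$
$$\alpha_i=\lfloor t/(K_i+1)\rfloor\bmod2,\qquad\beta_i=\lfloor t/K_i\rfloor\bmod2.$$
This word is legal. Rules 1 and 2 are immediate, and rule 3 holds because $K_i$ and $K_i+1$ are coprime. For rule 4, at time $a(K_i+1)$ the three bits have the parities of $a$, $a+\lfloor a/K_i\rfloor$ and $\lfloor a/K_i\rfloor$. The bit $\beta_{h+1}$ equals $1$ in the last letter only.

**Example 3.2.** For $b=h=1$ the exact words are as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
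|---|---|---|---|---|---|---|---|
| $\beta_1$ | 0 | 0 | 1 | 1 | 0 | 0 | 1 |
| $\alpha_1$ | 0 | 0 | 0 | 1 | 1 | 1 | 0 |
| $z_1$ | 0 | 1 | 2 | 0 | 1 | 2 | 0 |
| $\beta_2$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 |

With two or three levels, the last time is $42$ or $1806$.

**Lemma 3.3 (Rigidity).** If a legal word $\mathbf y^0\cdots\mathbf y^\tau$ ends with $\beta_{h+1}=1$, then $\tau\ge K_{h+1}$. Equality holds only for exact words.

*Proof.* Let $A_i$ consist of $0$ and the times at which $\alpha_i$ flips. Define $B_i$ likewise for $\beta_i$. Then $B_1$ consists of the multiples of $K_1$ up to $\tau$, and $B_{i+1}=A_i\cap B_i$.

Let $a<a'$ be consecutive in $A_i$. At times $a,\dots,a'-1$, the coordinate of level $i$ rises strictly within one interval of $K_i+1$ values. Hence $a'-a\le K_i+1$.

The sum $\alpha_i+\beta_i+\beta_{i+1}$ is even at both $a$ and $a'$, while $\alpha_i$ flips exactly once in $(a,a']$. So $\beta_i+\beta_{i+1}$ changes parity somewhere in $(a,a']$. By rule 3 this happens only at times in $B_i\setminus A_i$. Therefore an element of $B_i$ lies strictly between $a$ and $a'$.

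We now show by induction that consecutive elements of $B_i$ are at least $K_i$ apart. Write $K=K_i$ and let $t<t'$ be consecutive in $B_{i+1}$. Suppose that $A_i$ divides $[t,t']$ into $\rho$ intervals and $B_i$ divides it into $\pi$ intervals. We have just seen that $\pi\ge\rho+1$, so
$$(\rho+1)K\le\pi K\le t'-t\le\rho(K+1).$$
This gives $\rho\ge K$ and $t'-t\ge K(K+1)=K_{i+1}$. If $t'-t=K_{i+1}$, then $\rho=K$ and $\pi=K+1$. In that case all the $B_i$-intervals have length $K$ and all the $A_i$-intervals have length $K+1$.

Since $B_{h+1}$ has a positive element, $\tau\ge K_{h+1}$. If equality holds, apply the equality case for $i=h,\dots,1$. It shows that $B_i$ and $A_i$ consist of the multiples of $K_i$ and of $K_i+1$, respectively. This fixes every $\alpha_i$ and $\beta_i$. Rules 2 and 4 then force $z_i=t\bmod(K_i+1)$. ∎

## 4. Hiding the Thresholds

In an exact word, the coordinate of level $h$ equals $t$ for $0\le t\le K_h$. An automaton can therefore detect time $c$ by comparing this coordinate with a secret $c$, while the word itself does not depend on $c$. We next let it extract one digit of $c$, addressed by $\sigma$, simply by waiting.

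Let $\theta_i^0(t)=t+1$, and let $\theta_i^1(t)$ be the first multiple of $K_i+1$ greater than $t$. For $\sigma\in\{0,1\}^i$ put
$$\Theta_\sigma=\theta_1^{\sigma_1}\circ\cdots\circ\theta_i^{\sigma_i},$$
the empty composition being the identity.

**Lemma 4.1 (Independent Digits).** For each $i\ge0$, the vector $\big(\Theta_\sigma(t)\bmod K_1\big)_{\sigma\in\{0,1\}^i}$ depends only on $t\bmod K_{i+1}$, and it takes all $K_1^{2^i}$ possible values.

*Proof.* The case $i=0$ is immediate. For $i\ge1$, the vector consists of the two vectors for $i-1$ at $\theta_i^0(t)$ and $\theta_i^1(t)$. Adding $K_{i+1}$ to $t$ adds $K_{i+1}$, a multiple of $K_i$, to both arguments. This gives the first assertion by induction.

For the second, it suffices to give the two arguments arbitrary residues $e_0,e_1$ modulo $K_i$. Choose $a\in\{1,\dots,K_i\}$ with $a\equiv e_1$. All $K_i+1$ integers $t$ in $[(a-1)(K_i+1),\,a(K_i+1))$ satisfy $\theta_i^1(t)=a(K_i+1)\equiv e_1$. One of them also satisfies $t+1\equiv e_0$. ∎

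**Proposition 4.2 (Hard Languages).** Under the assumptions of Section 3, there are trend automata of size $O(k+h(d+b2^b))$, with $h+5$ states and at most three transitions per state, whose languages satisfy the hypothesis of Lemma 1.1 with $M=kb2^{h-1}$.

*Proof.* Choose secrets $c_0,\dots,c_{k-1}\in\{1,\dots,K_h\}$. The automaton has a rejecting sink and the following states.

- The initial state goes to *search* on a legal first letter, and otherwise to the sink.
- *search* goes to $\mathit{wait}_{h-1}$ when the coordinate of level $h$ equals $c_j$, where $j$ is the selector. Otherwise it stays. This guard is a disjunction over $j$ of size $O(k)$.
- For $1\le i<h$, $\mathit{wait}_i$ goes to $\mathit{wait}_{i-1}$ if $\sigma_i=0$ or $\alpha_i$ flips. Otherwise it stays.
- $\mathit{wait}_0$ goes to *done* if the bit of weight $2^u$ in the previous letter's $p$ is $1$, and otherwise to the sink. This guard has size $O(b2^b)$.
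- *done* goes to *accept* if $\beta_{h+1}=1$. Otherwise it stays.
- *accept*, the only accepting state, goes to the sink on every letter.

In *search*, *done* and the waiting states, a transition of highest priority sends every illegal step to the sink. The size is as claimed.

Let $W$ be the set of $kb2^{h-1}$ exact words. Every accepted word is legal and ends with $\beta_{h+1}=1$. By Lemma 3.3, every accepted word of length at most $K_{h+1}+1$ lies in $W$.

On $w(j,u,\sigma)$, the automaton enters $\mathit{wait}_{h-1}$ at time $c_j$ and $\mathit{wait}_0$ at time $\Theta_\sigma(c_j)$. The word is long enough for this. Indeed, $\sum_{i<h}(K_i+1)\le K_h$ by induction on $h$, so
$$\Theta_\sigma(c_j)+1\le2K_h+1<K_{h+1}.$$
Thus $w(j,u,\sigma)$ is accepted exactly when the bit of weight $2^u$ in $\Theta_\sigma(c_j)\bmod K_1$ is $1$.

By Lemma 4.1 with $i=h-1$, the choice of $c_j$ can set these $b2^{h-1}$ bits arbitrarily. The secrets are chosen independently, so every subset of $W$ occurs. ∎

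## 5. Learning Trend Automata

We first show that the words of Section 3 are essentially the longest that can be forced. Given a finite set of numbers containing $0$, its *cells* are the intervals of $X$ that start at one of these numbers and end just before the next, or at the end of $X$.

**Proposition 5.1 (Short Counter-examples).** Two inequivalent trend automata of size at most $s$, where $s\ge d$, are separated by a word of length less than $(24s^4)^{3\cdot2^d}$, whatever their thresholds.

*Proof.* Take the cells determined by $0$, $1$ and the finite thresholds of both automata. There are at most $2s+2$. The *shape* of a word records, for each time and coordinate, the cell and the sign of the change from the previous letter. The shape determines both runs.

*Realizable shapes.* A *stay* of a coordinate is a maximal period spent in one cell. Its *mode* is its cell together with the sign of its last strict change within the current stay, or $0$ if there was none. There are at most $\mu=6s+6$ modes. A coordinate *restarts* when its mode changes. Its *counter* is the number of strict changes after its last restart, and is initially zero. The modes and counters at one time, together with the next entry of the shape, determine those at the next time.

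Consider any sequence of cells and signs in which the signs agree with the order of the cells whenever a cell changes. It is the shape of a word if and only if

(∗) every counter in a mode $(I,\pm)$ is at most $|I|-2$.

The condition is necessary because a counter $z$ in such a mode records $z+1$ strict changes in one direction inside $I$. Conversely, consider a stay in a cell with minimum $c$, and divide its strict changes into maximal blocks of equal sign. Let $\lambda$ be the largest block length. By (∗), $c+\lambda$ is in the cell. Let every rising block go from $c$ to $c+\lambda$, and every falling block from $c+\lambda$ to $c$. A stay without strict changes uses $c$. The first stay is in the cell $\{0\}$, so this agrees with $\mathbf y^{-1}=\mathbf0$.

*Deleting a factor.* Fix a shortest separating word. There are no times $t<t'$ with the same pair of states, the same modes, and every counter at $t$ at most its value at $t'$. Otherwise we could delete the entries $t+1,\dots,t'$ from the shape. The later states and modes would be unchanged and the later counters no larger, so (∗) would give a shorter separating word.

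*Counting.* Let $g_j$ be the largest number of times in an interval $[t_0,t_1]$ such that at most $j$ coordinates restart during $(t_0,t_1]$. A coordinate that does not restart keeps its mode, and its counter does not decrease. Hence $g_0\le s^2$.

Now take such an interval in which the set $J$ of restarting coordinates has exactly $j\ge1$ elements. Let $t$ be any time of the interval after its first $g_{j-1}$ times. Then every coordinate of $J$ restarts during $(t_0,t]$. Order these coordinates by their last restarts up to $t$, say $\rho_1\ge\dots\ge\rho_j$. At most $a-1$ coordinates restart during $(\rho_a,t]$. The counter of the $a$-th coordinate is therefore at most $t-\rho_a<g_{a-1}$.

Put $P_j=g_0\cdots g_j$. At such times $t$, the states together with the modes and counters of $J$ have at most $s^2\mu^jj!\,P_{j-1}$ possible values. No value occurs twice, since that would permit a deletion. With $S=24s^4\ge2s^2\mu d$, we obtain
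$$g_j\le g_{j-1}+s^2\mu^jj!\,P_{j-1}\le S^jP_{j-1}.$$
Thus $P_0\le S$ and $P_j\le S^jP_{j-1}^2$. Induction gives $\log_SP_j\le3\cdot2^j-j-2$. The word has length less than $g_d\le P_d$. ∎

We now describe the learner. A *template* is an automaton whose distinct finite thresholds have been replaced, in increasing order, by symbols $\gamma_1,\gamma_2,\dots$. There are $s^{O(s)}$ templates of size at most $s$.

A *candidate* is a template with positive numbers assigned to some of its symbols. It is read as an automaton by giving each unassigned $\gamma_i$ the value of the first assigned $\gamma_j$ with $j>i$, or $\infty$ if there is none. A candidate is *faithful* if its template and its assigned values are those of the target. The next lemma is the form that the key observation of [MM15] takes here.

**Lemma 5.2 (A Threshold Appears).** A minimal word $w$ separating a faithful candidate from the target contains the true value of an unassigned symbol.

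*Proof.* Take the cells of $0$ and the target's finite thresholds $c_1<c_2<\cdots$. In each cell, move the numbers occurring in $w$, together with $0$, onto an initial segment of the cell, preserving their order. The candidate's finite thresholds are among the $c_i$, so no atom of either automaton changes its value. The new word separates them and is $\le w$, so it equals $w$. Consequently, if $w$ meets the cell starting at $c_j$, then it contains $c_j$.

Let $\hat c_i\ge c_i$ be the value the candidate uses for $\gamma_i$. Since the two runs differ, some number $a$ in $w$ satisfies $c_i\le a<\hat c_i$ for some $i$. Let $c_j$ be the minimum of the cell of $a$. Then $j\ge i$, and $c_j$ occurs in $w$. If $\gamma_j$ were assigned, we would have $\hat c_i\le c_j\le a$, a contradiction. ∎

Let $D\ge1$ bound the number of distinct numbers in any minimal word separating two automata of size at most $s$.

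**Algorithm 1.** Begin with all templates as candidates, with nothing assigned and weight $1$ each. Repeat the following steps.

1. Submit the weighted majority $H$ of the candidates, accepting on ties. Stop if it is correct.
2. Let $w$ be the counter-example. The target is now known on all shorter words and all words $\le w$, since there it differs from $H$ only at $w$.
3. For every candidate $E$ that is wrong on $w$, choose among these known words a shortest one on which $E$ is wrong, minimal under $\le$. Call it $w_E$.
4. Replace each such $E$ by all candidates obtained by assigning a positive number of $w_E$ to one unassigned symbol. Each receives the weight of $E$ divided by $2sD$.

**Proposition 5.3 (Termination).** With any minimal teacher, Algorithm 1 finds the target after $O(s\log(sD))$ equivalence queries and no membership queries.

*Proof.* The known words include all words shorter than $w_E$ and all words $\le w_E$. Hence $w_E$ is a minimal word separating $E$ from the target. So $E$ has at most $sD$ replacements, whose total weight is at most half its own. The replaced candidates carry at least half of the weight. Each round therefore multiplies the total weight by at most $3/4$.

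There is initially a faithful candidate. By Lemma 5.2, a faithful candidate that is replaced has a faithful replacement with one more symbol assigned. So there is always a faithful candidate of weight at least $(2sD)^{-s}$. After $q$ unsuccessful queries, $(2sD)^{-s}\le s^{O(s)}(3/4)^q$. ∎

## 6. Registers over a Totally Ordered Alphabet

We now turn to the alphabet $\mathbb N$ and let the automaton choose what to remember.

**Definition 6.1 (Register Automaton).** An *$r$-register automaton* is defined as in Definition 2.1, with the following changes. It has $r$ registers, initially $0$. Its atoms are $v<v'$, $v=v'$ and $v<c$, where $v,v'$ are registers or the current letter. A transition may store the current letter in one register.

For $r\le s$, Lemma 5.2 and Proposition 5.3 hold with the same proofs. They use only the number of templates and the fact that atoms compare input numbers, $0$ and thresholds. It remains to bound $D$.

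**Proposition 6.2 (Short Counter-examples with Registers).** Two inequivalent $r$-register automata of size at most $s$, where $1\le r\le s$, are separated by a word whose length has logarithm $O((2r+1)^{2r+1}\log s)$.

*Proof.* The product automaton has at most $s^2$ states and $R=2r$ registers. Its guards make sense over any linear order containing the finite thresholds. We consider orders with finitely many *marked* points, including these thresholds. A *gap* is a maximal interval of unmarked points. We require each gap to be *discrete*, meaning isomorphic to an interval of $\mathbb N$, or *dense*, meaning isomorphic to $\mathbb Q$. Marking a further point preserves this requirement. The *width* of a run is the largest number of registers simultaneously in discrete gaps.

Put $\nu=2s+1+R+2R^2$ and
$$G(B)=s^2\big((\nu+1)(B+R+1)\big)^R,\qquad L_0=G(0),\qquad L_j=G(L_{j-1})\,L_{j-1}.$$

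*Claim.* Let $0\le j\le R$, and let the order have at most $\nu-2Rj$ marked points. If a run of width at most $j$ joins two configurations whose register values are all marked, then some run of at most $L_j$ steps joins them.

Describe a configuration by its state and the following data for each register: its value, if that is marked or in a discrete gap, and otherwise its dense gap and its rank among the register values. Two configurations with the same description are related by an order automorphism that moves only points of dense gaps. If both occur in a run with marked ends, we may delete the part between them and apply the automorphism to the remainder. This preserves the ends, and each remaining value stays in its gap. For $j=0$ there are at most $G(0)$ descriptions, which proves the base case.

For $j\ge1$ let $B=L_{j-1}$. Replace each discrete gap having more than $B$ points by a copy of $\mathbb Q$, and call these gaps *new*. The given run embeds in the resulting order. Take a shortest run between its ends among those that always have at most $j$ registers in discrete or new gaps. No description repeats, so it has at most $G(B)$ steps.

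Cut this run at every configuration that has no register in a new gap. Treat each piece separately, marking the at most $2R$ register values at its two ends. Every inner configuration has a register in a new gap, so the piece has width at most $j-1$. By induction it can be replaced by a piece of at most $B$ steps.

The replacement starts and ends with no register in a new gap, and it reads at most $B$ letters. Its values in each new gap can therefore be mapped, in order, back into the original discrete gap. This leaves its ends unchanged. Concatenating the pieces gives a run of at most $G(B)B$ steps in the original order, proving the claim.

Apply the claim with $j=R$ to the run on any separating word, marking $0$, the thresholds and the final register values. We have $\log L_0=O(R\log s)$ and $\log L_j\le(R+1)\log L_{j-1}+O(R\log s)$. Hence $\log L_R=O((R+1)^{R+1}\log s)$. ∎

## 7. On Complexity

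In both theorems below, $C$ is a sufficiently large absolute constant. The upper bounds are deterministic, use only equivalence queries, and hold for every minimal teacher. The lower bounds count both kinds of query. They hold for the least teacher and for randomized learners with arbitrary hypotheses that succeed with probability at least $1/2$.

**Theorem 7.1 (Trend Automata).** Let $d\ge3$, $s\ge Cd^2$ and $s\le N\le\infty$. The optimal worst-case number of queries for learning trend automata of size at most $s$ over $X^d$ is
$$\Theta\big(s\cdot\min\{\log N,\ 2^d\log s\}\big).$$

*Proof.* For the upper bound, apply Proposition 5.3 with $D=\min\{N,\ d(24s^4)^{3\cdot2^d}\}$, which is valid by Proposition 5.1.

For the lower bound, let $b=\lfloor(\log s)/4\rfloor$, so that $b2^b\le\sqrt s$. Let $k=\lfloor\varepsilon s\rfloor$ for a small absolute constant $\varepsilon>0$. Let $h\le d-2$ be largest such that $8(K_h+1)\le N$. For large $C$ we have $b,k,h\ge1$, and the assumptions of Section 3 hold.

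The automata of Proposition 4.2 have size $O(k+d^2+d\sqrt s)$. This is at most $s$ when $\varepsilon$ is small and $C$ is large. By Lemma 1.1, learning them takes $\Omega(sb2^h)$ queries.

If $h=d-2$, this is $\Omega(2^ds\log s)$. Otherwise, since $K_{i+1}+1\le(K_i+1)^2$,
$$N<8(K_{h+1}+1)\le8(2^b+1)^{2^h}.$$
In that case $b2^h=\Omega(\log N)$, and the bound is $\Omega(s\log N)$. ∎

For finite $N$ there are $(sN)^{O(s)}$ targets. Submitting the majority of those still consistent learns with $O(s\log N)$ *arbitrary* counter-examples. In the range of Theorem 7.1, minimality therefore saves at most a constant factor whenever $N\le s^{2^d}$.

**Remark.** The exponential factor comes from the atoms $x_i<y_i$. Without them, a minimal separating word uses only the three lowest numbers of each cell. Indeed, a maximal block of equal higher values in one coordinate could be lowered to one of these three numbers that differs from both its neighbors. Running Algorithm 1 on such templates, with $D=O(s)$, takes $O(s\log s)$ queries for every $d\le s$.

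**Theorem 7.2 (Register Automata).** Let $r\ge6$ and $s\ge Cr^2$. Learning $r$-register automata of size at most $s$ over $\mathbb N$ requires $\Omega(2^{r/2}s\log s)$ queries, and $O((2r+1)^{2r+1}s\log s)$ queries suffice.

*Proof.* The upper bound follows from Propositions 5.3 and 6.2.

For the lower bound let $d=\lfloor r/2\rfloor$, and write each letter of $\mathbb N^d$ as $d$ consecutive numbers. A register automaton simulates a trend automaton by storing successive vectors alternately in two banks of $d$ registers. It evaluates the guards on the last number of each vector and accepts only at such positions. A trend automaton with $n$ states and size $s'$ becomes a register automaton of size $2s'+O(nd)$.

Apply this to the hard family of Theorem 7.1 with $N=\infty$ and $s'=\lfloor s/3\rfloor$. Here $n\le d+3$, so the resulting size is at most $s$. All word lengths are multiplied by $d$, and the hypothesis of Lemma 1.1 still holds with $M=\Omega(2^ds\log s)$. ∎

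## 8. Conclusion

Independence of the magnitude of thresholds, the central feature of [MM15], survives the addition of finitely many order-compared values to the memory. A polynomial bound does not. With one remembered letter in $\mathbb N^d$ the price is a factor of order exactly $2^d$, in the range of Theorem 7.1.

We have not closed the gap between $2^{\Omega(r)}$ and $r^{O(r)}$ for general registers. Algorithm 1 keeps exponentially many candidates and submits large hypotheses, and we do not know whether its query bound can be attained in polynomial time for fixed $d$. Our results concern discrete alphabets. Over $\mathbb R$, strict comparisons between letters may leave no minimal counter-example, so a different teacher would be needed.

## References

[AD18] G. Argyros and L. D'Antoni. The learnability of symbolic automata. *CAV*, 2018.

[AL99] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning* 36, 1999.

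[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 1987.

[BBS00] A. Birkendorf, A. Böker and H. U. Simon. Learning deterministic finite automata from smallest counterexamples. *SIAM J. Discrete Mathematics* 13, 2000.

[CHJS16] S. Cassel, F. Howar, B. Jonsson and B. Steffen. Active learning for extended finite state machines. *Formal Aspects of Computing* 28, 2016.

[DD07] S. Demri and D. D'Souza. An automata-theoretic approach to constraint LTL. *Information and Computation* 205, 2007.

[DD17] S. Drews and L. D'Antoni. Learning symbolic automata. *TACAS*, 2017.

[DGS26] K. Doveri, P. Ganty and B. Srivathsan. A Myhill-Nerode characterization and active learning for one-clock timed automata. arXiv:2601.15104, 2026.

[FFZ23] D. Fisman, H. Frenkel and S. Zilles. Inferring symbolic automata. *Logical Methods in Computer Science* 19, 2023.

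[IJ91] O. H. Ibarra and T. Jiang. Learning regular languages from counterexamples. *J. Computer and System Sciences* 43, 1991.

[KF94] M. Kaminski and N. Francez. Finite-memory automata. *Theoretical Computer Science* 134, 1994.

[KMS+23] M. Künnemann, F. Mazowiecki, L. Schütze, H. Sinclair-Banks and K. Węgrzycki. Coverability in VASS revisited: improving Rackoff's bound to obtain conditional optimality. *ICALP*, 2023.

[Lip76] R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

[MM15] I.-E. Mens and O. Maler. Learning regular languages over large ordered alphabets. *Logical Methods in Computer Science* 11(3:13), 2015.

[MT92] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning* 9, 1992.

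[Rac78] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science* 6, 1978.

[ST11] L. Segoufin and S. Toruńczyk. Automata based verification over linearly ordered data domains. *STACS*, 2011.
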